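# SHARP WORST-CASE BOUNDS FOR THE TRUNCATED-NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

The Truncated-Newton algorithm of Dembo and Steihaug stops its conjugate gradient iteration when the relative residual falls to $\eta_k$, or when a search direction has curvature at most $\epsilon_k$. We determine what these tests guarantee in exact arithmetic. For nonincreasing tolerances and Wolfe steps, $\liminf\|g(x_k)\|=0$ holds for all twice continuously differentiable functions with bounded level sets if and only if $\sum(\sqrt{\epsilon_k}+\eta_k)^2=\infty$. For locally Lipschitz Hessians the exponent is $3/2$. In particular, the original forcing sequence can fail when $\epsilon_k=0$. For $\|H\|\le L$ and $0<\epsilon<L$, the curvature test certifies the eigenvalue bound $\epsilon^2/L$ on the Krylov space, and no better bound holds in all dimensions. The worst-case rate of the inner iteration is then $(L-\epsilon)/(L+\epsilon)$, the rate usually associated with steepest descent. For small tolerances we also give matching bounds on the total work.

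*Key words:* Truncated-Newton Methods, Forcing Sequences, Global Convergence, Conjugate Gradient Algorithms, Lower Bounds.

## 1. Introduction

We study the problem

$$\underset{x\in R^n}{\text{minimize}}\quad f(x),\tag{1.1}$$

where $f$ has gradient $g$ and Hessian $H$ and belongs to one of the following classes.

(1) $F_0$ consists of the twice continuously differentiable functions with bounded level sets.

(2) For $0<\nu\le1$, $F_\nu$ consists of those $f\in F_0$ whose Hessian is Hölder continuous with exponent $\nu$ on bounded sets.

The iterates are $x_{k+1}=x_k+\lambda_kp_k$, with $\lambda_k>0$ chosen so that

$$f(x_{k+1})\le f(x_k)+\alpha\lambda_kg(x_k)^Tp_k,\tag{1.2}$$

$$g(x_{k+1})^Tp_k\ge\beta g(x_k)^Tp_k,\tag{1.3}$$

where $0<\alpha<\frac12$ and $\alpha<\beta<1$. A *strong Wolfe step* also satisfies $|g(x_{k+1})^Tp_k|\le\beta|g(x_k)^Tp_k|$.

In the TNCG algorithm of Dembo and Steihaug [5], $p_k$ is obtained by applying conjugate gradients (CG) to the Newton equations. A forcing term $\eta_k$ and a curvature threshold $\epsilon$ determine when CG stops. The forcing terms govern the local rate [4], while the proof of global convergence in [5] rests on a fixed $\epsilon>0$.

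A fixed threshold is awkward. The local theory requires it to be small relative to the unknown Hessian at the solution, and the textbook algorithm [10, Algorithm 7.1] sets it to zero. This raises three questions.

(i) How fast may the two tolerances tend to zero before global convergence is lost?

(ii) What is learned about $H$ by testing curvature only along the CG directions?

(iii) How much work can the algorithm require?

Section 2 answers the first two. Section 3 treats the forcing sequence of [5] and answers the third for small tolerances. Section 4 compares the results with earlier work.

## 2. Truncated-Newton methods with variable tolerances

Norms are Euclidean, arithmetic is exact, and there is no preconditioning. Major iteration $k$ calls the following procedure with $g=g(x_k)\ne0$, $H=H(x_k)$, $\epsilon=\epsilon_k\ge0$ and $\eta=\eta_k\in[0,1)$.

**Minor iteration** [5]

*Step 1:* Put $p_0=0$, $r_0=d_0=-g$ and $i=0$.

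*Step 2:* The direction $d_i$ *passes* if
$$d_i^THd_i>\epsilon\|d_i\|^2.\tag{2.1}$$
If it does not pass, return $p_i$, or $-g$ when $i=0$.

*Step 3:* Put $p_{i+1}=p_i+(\|r_i\|^2/d_i^THd_i)d_i$ and $r_{i+1}=-g-Hp_{i+1}$. Return $p=p_{i+1}$ if
$$\|Hp+g\|\le\eta\|g\|.\tag{2.2}$$

*Step 4:* Put $d_{i+1}=r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)d_i$, increase $i$, and go to Step 2.

Our first result is a global counterpart of the characterization of local rates in [4].

**Theorem 2.1.** *Let $0\le\nu\le1$ and consider the series*

$$\sum_k\big(\sqrt{\epsilon_k}+\eta_k\big)^{(2+\nu)/(1+\nu)}.\tag{2.3}$$

(i) *If it diverges, every run of TNCG on any $f\in F_\nu$ stops at a stationary point or satisfies $\liminf\|g(x_k)\|=0$.*

(ii) *If it converges and both sequences are nonincreasing, there are an $f\in F_\nu$ on $R^3$ and a run that converges to a nonstationary point.*

(iii) *Suppose in* (ii) *that also $\eta_0\le\bar\eta$, a positive constant depending only on $\beta$. Then $f$ can be chosen so that failure occurs from an open set of starting points, for every choice of strong Wolfe steps and of directions satisfying* (2.2). *Along these runs all eigenvalues of $H(x_k)$ exceed $\epsilon_k$.*

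Thus truncation is itself a safeguard, and the forcing term $\eta$ offers as much protection as the threshold $\eta^2$. The failure in (iii) cannot be repaired by changing the linear solver or the choice of strong Wolfe step.

We next examine the curvature test. The matrix $H$ is symmetric and may be indefinite.

**Theorem 2.2.** *Let $\|H\|\le L$, $0<\epsilon<L$, $\kappa=L/\epsilon$ and $q=(\kappa-1)/(\kappa+1)$. Suppose that $d_0,\dots,d_i$ pass, and let $\mu_{\min},\mu_{\max}$ be the extreme Rayleigh quotients of $H$ on their span. Then*

$$\mu_{\min}\mu_{\max}\ge\epsilon^2,\qquad \mu_{\min}\ge\epsilon^2/L,\tag{2.4}$$

$$\|r_i\|\le2\sqrt\kappa\,q^i\|g\|,\tag{2.5}$$

$$\|p_{i+1}\|\le\min\{n,\kappa\}\|g\|/\epsilon.\tag{2.6}$$

*Conversely, for each $n$ there are a positive definite $H$ with $\|H\|\le L$ and a vector $g$ for which, with $\eta=0$, all $n$ directions pass and*

$$\|r_i\|\ge\tfrac12\sqrt\kappa\,q^i\|g\|\quad(1\le i<n),\qquad \|p_n\|\ge\min\{n,\kappa\}\|g\|/(5\epsilon).$$

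*The smallest eigenvalues of these matrices tend to $\epsilon^2/L$ as $n\to\infty$.*

If the eigenvalues of $H$ lay in $[\epsilon,L]$, CG would converge at the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and steepest descent at the rate $q$. Under (2.1), CG is guaranteed only the second rate. Since $\ln(1/q)\ge2/\kappa$, the minor iteration with $\eta>0$ uses at most

$$2+\tfrac12\kappa\ln(2\sqrt\kappa/\eta)\tag{2.7}$$

Hessian-vector products.

The major and minor iterations are linked by the angle $\theta$ between $-g$ and the returned direction. Define

$$\Theta=\max\Big\{\frac\epsilon L,\frac1n\Big\}\cdot\max\Big\{\frac\epsilon L,\eta^2\Big\}.\tag{2.8}$$

**Theorem 2.3.** *If $\|H\|\le L$ and $0\le\epsilon<L$, then $\cos^2\theta\ge\Theta$. Conversely, let $n\ge2$ and*

$$0<\max\{\epsilon/L,\eta^2\}\le10^{-4}.\tag{2.9}$$

*Then there are a positive definite $H$ with $\|H\|\le L/2$ and a vector $g$ for which $\cos^2\theta\le\min\{\frac12,C_0\Theta\}$, where $C_0$ is an absolute constant.*

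For comparison, Lemma A.2 of [5] gives $\cos^2\theta\ge(\epsilon/nL)^2$ when $\epsilon\le1\le L$.

All proofs are given in the Appendix.

## 3. Extensions

### 3.1. *Forcing terms that depend on the gradient*

The forcing sequence proposed in [5] is

$$\eta_k=\min\{1/k,\|g(x_k)\|^t\},\qquad0<t\le1,\tag{3.1}$$

where we read $1/0$ as $\infty$.

**Corollary 3.1.** *Let $\epsilon_k=0$ and use* (3.1). *There is an $f\in F_1$ on $R^3$ for which TNCG converges to a nonstationary point from an open set of starting points, whatever strong Wolfe steps are taken. The Hessian is positive definite at every iterate.*

The difficulty comes from the term $1/k$. Theorem 2.3 and inequality (A.4) below give $\sum\eta_k^2\|g(x_k)\|^2<\infty$ for every $f\in F_0$. Replacing $1/k$ by $\frac12$ therefore ensures $g(x_k)\to0$, even with $\epsilon_k=0$.

### 3.2. *Total work*

Let $F(L,\Delta)$ be the set of problems with $f\in F_0$, $\|H(x)\|\le L$ for all $x$, and $f(x_0)-\min f\le\Delta$. No common modulus of continuity is imposed on the Hessians. Write $\Theta_k$ for (2.8) at iteration $k$. The symbol $\asymp$ denotes equality up to factors depending only on $\alpha$ and $\beta$.

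**Theorem 3.2.** *Let $n\ge3$, and let the tolerances be prescribed sequences satisfying* (2.9). *The worst case over $F(L,\Delta)$ in dimension $n$ satisfies*

$$\sup\ \min_{k\le N}\|g(x_k)\|^2\asymp\frac{L\Delta}{1+\sum_{k<N}\Theta_k}.$$

*The lower bound holds on smooth strongly convex functions, for every deterministic line search that obtains* (1.2) *and* (1.3) *from finitely many values of $f$ and $g$.*

**Corollary 3.3.** *Let the tolerances be constant, with $\kappa=L/\epsilon\ge10^4$ finite and $0<\eta\le1/\kappa$. Let $\tau^2/(L\Delta)$ be positive and below a sufficiently small absolute constant. Over $F(L,\Delta)$ in all dimensions, the worst-case number of Hessian-vector products used to reach $\|g\|\le\tau$ is*

$$\asymp\ \kappa^3\ln(1/\eta)\,\frac{L\Delta}{\tau^2}.$$

## 4. Conclusion

Newton's method with a line search is known to be capable of failure. Mascarenhas [9] constructed runs with Wolfe steps and positive definite Hessians that converge to nonstationary points, and Jarre and Toint [8] gave strictly convex examples. Theorem 2.1 identifies, for nonincreasing tolerances, exactly how much truncation or curvature testing excludes such failures. Slow convergence of Newton's method as a function of $\tau$ was studied by Cartis, Gould and Toint [1]. Theorem 3.2 concerns the additional dependence on the tolerances and the dimension.

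Modern Newton-CG methods obtain inner iteration bounds of order $\sqrt\kappa$, up to logarithms, by adding further tests or an iteration cap [3, 11]. Theorem 2.2 shows that test (2.1) alone gives order $\kappa$.

Two classical ideas enter the proofs. The CG identities of Lemma A.1, and the freedom to prescribe the CG coefficients, go back to Hestenes and Stiefel [7]. The proof of (2.4) is the argument for Cheeger's inequality [2] in its discrete form [6]. It applies because the CG directions correspond to initial segments of a weighted path, and their curvatures are the isoperimetric ratios of those segments.

We have not determined whether monotonicity can be dropped in Theorem 2.1(ii), or whether convexity or further smoothness lowers the exponent $3/2$.

## Appendix

### *The minor iteration*

Normalize $\|g\|=1$ and suppose that $d_0,\dots,d_{m-1}$ pass, where $m\ge1$. For $j<m$ put

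$$w_j=\|r_j\|^{-2},\quad S_j=\sum_{l\le j}w_l,\quad z_j=w_jd_j,\quad c_j=z_j^THz_j,\quad E_j=\sum_{j\le l<m}\frac1{c_l}.$$

**Lemma A.1.** *Let $x=\sum_{j<m}v_jw_jr_j$ and $v_m=0$. Then*

$$\|x\|^2=\sum_{j<m}w_jv_j^2,\qquad x^THx=\sum_{j<m}c_j(v_j-v_{j+1})^2.\tag{A.1}$$

*Test* (2.1) *reads $c_j>\epsilon S_j$, and*

$$-g^Tp_m=p_m^THp_m=E_0,\qquad\|p_m\|^2=\sum_{j<m}w_jE_j^2.\tag{A.2}$$

*Conversely, any positive numbers $w_0=1,w_1,\dots,w_{n-1}$ and $c_0,\dots,c_{n-1}$ arise from $n$ steps of CG on a positive definite matrix of order $n$.*

**Proof.** The residuals are orthogonal and the directions are conjugate [7]. Step 4 gives $z_j=\sum_{l\le j}w_lr_l$. Hence $\|z_j\|^2=S_j$, $z_j^Tr_0=1$ and $x=\sum(v_j-v_{j+1})z_j$. This proves (A.1) and the form of the test. Step 3 gives $p_{j+1}-p_j=z_j/c_j$, which proves (A.2).

For the converse, let $e_0,\dots,e_{n-1}$ be the coordinate vectors. Put $r_j=e_j/\sqrt{w_j}$, $r_n=0$ and $g=-e_0$, and define $H$ by (A.1) with $m=n$. The vectors $z_j=\sum_{l\le j}w_lr_l$ satisfy $Hz_j=c_j(r_j-r_{j+1})$, which is the CG recurrence. ∎

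Taking a single nonzero $v_j$ in (A.1) shows that $\|H\|\le L$ implies

$$\epsilon S_j<c_j\le Lw_j,\qquad E_0\ge1/L.\tag{A.3}$$

**Proof of Theorem 2.2.** Take $m=i+1$. By (A.1), $\mu_{\min}>0$. Let $\tilde x$ be obtained from $x$ by replacing $v_j$ with $(-1)^jv_j$, so that $\|\tilde x\|=\|x\|$. Summation by parts and the Cauchy–Schwarz inequality give

$$\epsilon\|x\|^2=\epsilon\sum S_j(v_j^2-v_{j+1}^2)\le\sum c_j|v_j-v_{j+1}|\,|v_j+v_{j+1}|\le(x^THx)^{1/2}(\tilde x^TH\tilde x)^{1/2}.$$

Choosing $x$ to attain $\mu_{\min}$ proves (2.4).

The compression $T$ of $H$ to the span of $d_0,\dots,d_i$ therefore has its spectrum in $[L/\kappa^2,L]$. The scaled Chebyshev polynomial $P$ of degree $i$ with $P(0)=1$ satisfies $|P|\le2q^i$ on this interval. Moreover,

$$P(T)r_0=P(H)r_0\in r_0+H\,\mathrm{span}\{d_0,\dots,d_{i-1}\}.$$

By conjugacy, $1=z_i^TP(T)r_0\le2q^i\sqrt{S_i}$. Since $S_i\le\kappa w_i$ by (A.3), we obtain (2.5).

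We also have

$$\|x\|^2\le m\sum S_j(v_j-v_{j+1})^2\le(n/\epsilon)\,x^THx.$$

Thus $\mu_{\min}\ge\epsilon/\min\{n,\kappa\}$, and (2.6) follows from $p_m=T^{-1}r_0$.

For the converse take $w_0=1$, $w_j=(1-q^2)q^{-2j}$ for $j\ge1$, and $c_j=\epsilon q^{-2j}$. Then $c_j=\epsilon S_j$. Insert

$$(v_j-v_{j+1})^2\le(1+q)v_j^2+(1+q^{-1})v_{j+1}^2$$

in (A.1). Since $\epsilon(1+q)^2/(1-q^2)=L$, this gives $x^THx\le L\|x\|^2$. Equality requires $v_0=0$ and $v_{j+1}=-qv_j$ for all $j$, so $\|H\|<L$.

Multiply $H$ by a factor slightly greater than one, tending to one as $n\to\infty$. All directions now pass, and the residuals are unchanged. The residual bound follows from $1-q^2\le4/\kappa$. Before rescaling,

$$\|p_n\|\ge E_0=\frac{1-q^{2n}}{\epsilon(1-q^2)}\ge\frac{\kappa(1-e^{-4n/\kappa})}{4\epsilon}>\frac{\min\{n,\kappa\}}{5\epsilon},$$

and the bound survives if the factor is close enough to one. Finally, the Rayleigh quotient for $v_j=q^j$, $j<n$, tends to $\epsilon(1-q)^2/(1-q^2)=\epsilon^2/L$. ∎

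**Proof of Theorem 2.3.** The case $p=-g$ is immediate. Otherwise $p=p_m$ with $m\ge1$. Put $M=\min\{n,L/\epsilon\}$. The preceding proof and (A.3) give

$$\cos^2\theta=E_0^2/\|p\|^2\ge\mu_{\min}E_0\ge\epsilon/(ML).$$

The iteration did not stop earlier, so $\eta^2w_j\le1$ for $j<m$. With (A.3), this implies $\eta^2S_{m-1}\le M$. By (A.2), $\|p\|^2\le E_0^2S_{m-1}$, and hence $\cos^2\theta\ge\eta^2/M$. The larger of the two bounds is $\Theta$.

For the converse put

$$w=\frac1{25\max\{\epsilon/L,\eta^2\}}\ge400,\qquad J=\min\Big\{n-1,\Big\lfloor\frac L{25\epsilon}\Big\rfloor\Big\},\qquad c=\frac L8\min\{J,w\},$$

with $J=n-1$ when $\epsilon=0$. Apply Lemma A.1 with $c_0=L/8$ and

$$w_j=w(1+1/J)^{j-1},\qquad c_j=c(1+1/J)^{j-1}\qquad(1\le j<n).$$

The $w_j$ increase and $c_j\le Lw_j/8$, so (A.1) gives $\|H\|\le L/2$. For $j\ge1$ we have $S_j\le3Jw_j$, whence

$$c_j/S_j\ge L/(24\max\{J,w\})>\epsilon.$$

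Also $c_0>\epsilon$, so every direction passes.

For $j\le J$ we have $\eta^2w_j\le e/25<1$. Thus at least $J+1$ steps are taken. Wherever the iteration then stops,

$$E_0\le3J/c,\qquad E_j\ge(J-j+1)/(ec)\quad(1\le j\le J).$$

By (A.2),

$$\cos^2\theta\le\frac{27e^2}{wJ}\le\frac{200}{wJ}.$$

This is at most $\frac12$. It is also at most $C_0\Theta$, because $1/J\le50\max\{\epsilon/L,1/n\}$. ∎

### *Sufficiency of the series condition*

Put $\rho_k=\sqrt{\epsilon_k}+\eta_k$ and $\pi=(2+\nu)/(1+\nu)$.

**Proof of Theorem 2.1(i).** Let $L$ bound $\|H\|$ on the convex hull of the initial level set. At iteration $k$ write

$$\phi(t)=f(x_k+tp_k/\|p_k\|),\qquad\sigma=-\phi'(0),\qquad s=\|x_{k+1}-x_k\|.$$

Condition (1.3) gives $s\max_{[0,s]}\phi''\ge(1-\beta)\sigma$, and (1.2) gives a decrease of at least $\alpha\sigma s$. We obtain the usual estimate

$$f(x_k)-f(x_{k+1})\ge\alpha(1-\beta)\|g(x_k)\|^2\cos^2\theta_k/L.\tag{A.4}$$

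Suppose that $\|g(x_k)\|$ is bounded away from zero. By Theorem 2.3, $\sigma$ is at least a constant times $\min\{1,\rho_k\}$; if $\epsilon_k\ge L$, this holds because $p_k=-g(x_k)$. For $\nu=0$, summing (A.4) contradicts the boundedness of $f$ from below.

Let $\nu>0$. By (A.4), the exit at $i=0$ occurs only finitely often. At other iterations (A.2) gives $\phi''(0)=\sigma/\|p_k\|$. If $M_\nu$ is a Hölder constant for $H$ on the convex hull, then

$$\lambda_k\sigma+M_\nu s^{1+\nu}\ge(1-\beta)\sigma.$$

If $\lambda_k\ge(1-\beta)/2$, then (A.3) shows that the decrease is at least $\alpha(1-\beta)\|g(x_k)\|^2/(2L)$. Otherwise it is at least a constant times $\sigma^\pi$. Again the decreases have an infinite sum. ∎

### *Necessity of the series condition*

We use variables $x=(u_1,u_2,y)$. The iterates will circle the $y$-axis, making a quarter turn at each step. Each direction is nearly horizontal and runs into a wall. At every acceptable point on that wall, the function is nearly flat in the next horizontal direction.

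Fix

$$a=(1-\beta)/4,\qquad A=40,\qquad\delta=a/(4A),\qquad K=[a,A]\times[-2A,-a/2],$$

and let $Q(u_1,u_2)=(-u_2,u_1)$. Let $\zeta>0$ be a small constant, to be chosen depending only on $\beta$. Assume for now that $\rho_0\le\zeta^2/2$.

*The scales.* Put $\gamma_j=\zeta2^{-j}$, and let $N_j$ be the number of indices $k$ with $\rho_k>\zeta\gamma_{j+2}$. Interchanging the order of summation shows that convergence of (2.3) implies $\sum N_j\gamma_j^\pi<\infty$.

We choose a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$, vanishing only at zero, such that the solutions $s_j$ of $s_j\omega(s_j)=\gamma_j$ satisfy

$$s_0\le\zeta^2,\qquad800\sum N_j\gamma_js_j\le\zeta.\tag{A.5}$$

For $\nu>0$, start with $\omega(t)=t^\nu$, so that $\gamma_js_j=\gamma_j^\pi$. For $\nu=0$, choose $a_j\in(0,1]$ tending to zero with $\sum N_j\gamma_j^2/a_j<\infty$. Taking a concave majorant gives an admissible $\omega\le1$ with $\omega(\gamma_j)\ge a_j$. Then $s_j\ge\gamma_j$ and $\gamma_js_j\le\gamma_j^2/a_j$.

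In both cases the sum in (A.5) is finite. Multiplying $\omega$ by a large constant yields (A.5), by dominated convergence. Concavity and monotonicity also give $s_j/2\le s_{j+1}\le s_j/\sqrt2$.

Set

$$\ell_j=\zeta2^{-j/2}+800N_j\gamma_js_j,\qquad Y_j=\sum_{i\ge j}\ell_i.$$

Then $Y_0\le5\zeta$ and $s_j\le\zeta\ell_j$. We call $(Y_{j+1},Y_j]$ *layer $j$*.

Using one fixed smooth step function, constant near its endpoints, interpolate $\gamma(Y_j)=\gamma_j$ and $s(Y_j)=s_j$ by nondecreasing functions of $y>0$. Keep both constant above $Y_0$, and set both to zero for $y\le0$. On layer $j$, for $r\le3$,

$$\tfrac12\gamma\le s\omega(s)\le2\gamma,\qquad|\gamma^{(r)}|\le C\gamma\ell_j^{-r},\qquad|s^{(r)}|\le Cs\ell_j^{-r},\tag{A.6}$$

with $C$ absolute. Put $b(y)=\int_0^y\gamma$, so that $0\le b(y)\le y\gamma(y)$ for $y>0$.

*The function.* Let $\Omega$ be the $C^2$ function that vanishes on $(-\infty,0]$ and satisfies $\Omega''=\omega$ on $(0,\infty)$. Concavity of $\omega$ gives

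$$\tfrac12t\omega(t)\le\Omega'(t)\le t\omega(t),\qquad\tfrac16t^2\omega(t)\le\Omega(t)\le\tfrac12t^2\omega(t).\tag{A.7}$$

Choose a smooth nonincreasing $\chi$, equal to one on $(-\infty,\delta/2]$ and zero on $[\delta,\infty)$. Choose also a smooth, compactly supported, $Q$-invariant function $h(u)$ that equals $u_2$ near $K$. This is possible because $K$ lies in an open quadrant. Define

$$W(u)=\Omega(u_1)\chi(u_2/u_1),\qquad D(u,y)=b(y)s(y)h(u/s(y)),$$

with $W=0$ for $u_1\le0$ and $D=0$ for $y\le0$. Our function is

$$f(u,y)=y+\tfrac12y^2+\sum_{i=0}^3W(Q^{-i}u)+D(u,y)+\gamma(y)^2\|u\|^2.\tag{A.8}$$

It is invariant under $u\mapsto Qu$.

**Lemma A.2.** *The function* (A.8) *belongs to $F_\nu$, and $g(0)=(0,0,1)^T$.*

**Proof.** For $r\le2$, the derivatives of $W$ of order $r$ are $O(u_1^{2-r}\omega(u_1))$ on $u_1>0$. By (A.6) and $s_j\le\ell_j$, those of $D$ of order $r\le3$ are $O(s^{2-r}\omega(s))$ on $0<y\le Y_0$. Both extensions by zero are therefore $C^2$. The derivatives of $\gamma^2$ of order at most three are $O(2^{-j/2})$ on layer $j$, so $\gamma^2$ is $C^3$. This proves that $f$ is $C^2$ and gives $g(0)$.

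For $\nu>0$, the second and third derivatives of $W$ are $O(\sigma^\nu)$ and $O(\sigma^{\nu-1})$, with $\sigma=\max\{u_1,0\}$. The same holds for $D$ on bounded sets, with $\sigma=s(y)$. In each case $\sigma$ is Lipschitz. For two points whose distance is below a small fixed multiple of the larger value of $\sigma$, use the third derivative bound. For other pairs use the second derivative bound. This proves Hölder continuity.

Finally, the sum of the four walls is at least $\Omega(\delta\|u\|_\infty/2)$, and $D=O(|y|)$. Hence $f(x)\to\infty$ as $\|x\|\to\infty$. ∎

**Lemma A.3.** *The following holds for sufficiently small $\zeta$, depending only on $\beta$. Let $0<y<Y_0$, $\gamma=\gamma(y)$, $s=s(y)$ and $u/s\in K$. Then $\|g(x)\|\le2$ and $H(x)\succeq\frac14\gamma^2I$. Any $p$ with $\|Hp+g\|\le\zeta\gamma\|g\|$ is a descent direction, and every strong Wolfe step along it gives a point $(u^+,y^+)$ with*

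$$y^+>0,\qquad u^+/s(y^+)\in QK,\qquad a\gamma s\le y-y^+\le360\gamma s.\tag{A.9}$$

*If $[y^+,y]$ meets layer $j$, then $y-y^+\le400\gamma_js_j$.*

**Proof.** Here $O$ and $o$ refer to $\zeta\to0$, and are uniform in everything except $\beta$. By (A.5), (A.6) and $\ell_j\ge\zeta2^{-j/2}$, a change of $O(\gamma s)$ in $y$ keeps it positive and changes $\gamma$ and $s$ by factors $1+o(1)$.

Near $x$,

$$f=y+\tfrac12y^2+\Omega(u_1)+b(y)u_2+\gamma(y)^2\|u\|^2.$$

Hence $g=(O(\gamma),\,o(\gamma),\,1+o(1))^T$ and

$$H=\begin{pmatrix}\omega(u_1)+2\gamma^2&0&o(\gamma^2)\\0&2\gamma^2&\gamma(1+o(1))\\o(\gamma^2)&\gamma(1+o(1))&1+o(1)\end{pmatrix}.$$

Scaling on both sides by $\mathrm{diag}(\gamma,\gamma,1)^{-1}$ gives a matrix with smallest eigenvalue at least $(3-\sqrt5)/2-o(1)$. This proves the bound on $H$.

Write $p=(sP_1,P_2/\gamma,P_3)$. The number $B=sH_{11}/\gamma$ lies between positive constants. The residual is $o(\gamma)$, so

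$$\begin{aligned}BP_1+o(1)P_3&=O(1),\\2P_2+(1+o(1))P_3&=o(1),\\o(1)P_1+(1+o(1))P_2+(1+o(1))P_3&=-1+o(1).\end{aligned}$$

Thus $P_1=O(1)$, $P_2=1+o(1)$ and $P_3=-2+o(1)$. The direction $p$ is a positive multiple of

$$d=\big(O(\gamma s),\ 1,\ -(2+o(1))\gamma\big)^T.$$

Put $\phi(t)=f(x+td)$ and $v=u_2+t$. Then $\phi'(0)=-(2+o(1))\gamma<0$.

On any range $0\le t\le O(s)$, the first coordinate remains $(1+o(1))u_1$. The walls with $i=2,3$ vanish there, by the choice of $\delta$. The wall with $i=1$ equals $\Omega(v)$. The last two terms of (A.8) have $u$-gradient $o(\gamma)$ and $y$-derivative $o(1)$. Consequently

$$\phi'(t)=-(2+o(1))\gamma+\Omega'(v)+\partial_2W.\tag{A.10}$$

The last term is nonpositive, and it vanishes for $v\ge As/2$. We exclude three ranges of steps.

*Case i: $v\le2as$.* By (A.6) and (A.7), $\Omega'(v)\le4a\gamma=(1-\beta)\gamma$. Hence $\phi'(t)<\beta\phi'(0)$, and (1.3) fails.

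*Case ii: $v\ge A's$, for a sufficiently large absolute constant $A'\ge2A$.* Here $t\le2v$. The first coordinate is at least $-O(\gamma s)v\ge-\delta v/2$, so the wall with $i=1$ still equals $\Omega(v)$. The other walls and the last term of (A.8) are nonnegative. Since $b$ and $s$ are nondecreasing, $D=o(\gamma s)$ on the whole ray. Using convexity of $y+y^2/2$, we obtain

$$\phi(t)-\phi(0)\ge\Omega(v)-\Omega(As)-3\gamma t-o(\gamma s)\ge\Big[\frac{(v/s)^2}{12}-A^3-\frac{6v}s-o(1)\Big]\gamma s>0.$$

Thus (1.2) fails.

*Case iii: $As/2\le v\le A's$.* Now $\Omega'(v)\ge A\gamma/8=5\gamma$. By (A.10), $\phi'(t)>|\phi'(0)|$, so the step is not a strong Wolfe step.

Every strong Wolfe step therefore has $2as<v<As/2$, and hence $2as<t<3As$. Since $u_1^+=(1+o(1))u_1$ and $s(y^+)=(1+o(1))s$, we have

$$u^+/s(y^+)\in[a/2,2A]\times[a,A]=QK.$$

The remaining assertions follow from $y-y^+=(2+o(1))\gamma t$ and the first paragraph of the proof. ∎

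**Proof of Theorem 2.1(iii).** Start in the open set where $Y_0-\ell_0/2<y<Y_0$ and $u/s(y)$ is interior to $K$. We show inductively that $\rho_k\le\zeta\gamma(y_k)$, so that Lemma A.3, or a rotation of it, applies at every step.

In layer $0$ this follows from $\rho_0\le\zeta\gamma_1$. If $y_k$ lies in layer $j\ge1$, the earlier steps have crossed at least half of layer $j-1$. By Lemma A.3,

$$k\ge\frac{\ell_{j-1}}{800\gamma_{j-1}s_{j-1}}\ge N_{j-1}.$$

Monotonicity now gives $\rho_k\le\zeta\gamma_{j+1}\le\zeta\gamma(y_k)$, as required.

In particular, $\epsilon_k<\gamma(y_k)^2/4$. All eigenvalues of $H(x_k)$ thus exceed $\epsilon_k$, and the minor iteration ends through (2.2). By (A.9), the decreasing positive sequence $y_k$ cannot have a positive limit. Hence $x_k\to0$, where $g\ne0$.

It remains to arrange $\rho_0\le\zeta^2/2$. Put $\bar\eta=\zeta^2/4$. Construct $f$ for the thresholds $\epsilon_k/\Lambda$, with $\Lambda$ sufficiently large, and then multiply $f$ by $\Lambda$. This scaling preserves (2.2) and the line search conditions. ∎

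**Proof of Theorem 2.1(ii).** Choose $k_0$ with $\eta_{k_0}\le\bar\eta$. Apply (iii) to the tails of the sequences, and let $x_{k_0}$ be one of its starting points. For $k<k_0$ put $x_k=x_{k_0}+(k_0-k)e_y$, where $e_y=(0,0,1)^T$.

Working backwards, use a smooth cutoff to alter $f$ within distance $\frac13$ of $x_k$, so that it is affine near $x_k$ with

$$g(x_k)=G_ke_y,\qquad\beta G_k>|\partial_yf(x_{k+1})|,\qquad f(x_k)=f(x_{k+1})+G_k.$$

The function remains in $F_\nu$. At $x_k$ the minor iteration returns $-g(x_k)$, and $x_{k+1}$ is reached by a strong Wolfe step. From $k_0$ onward the search rays lie below the altered balls, so the run continues as in (iii). ∎

**Proof of Corollary 3.1.** Apply Theorem 2.1(iii) with $\nu=1$, zero thresholds and forcing terms $\min\{\bar\eta,1/k\}$. The gradients along its runs are uniformly bounded. Multiply $f$ by a small constant so that $\|g\|^t\le\bar\eta$ along all of them. Every direction computed with (3.1) is then among those allowed in (iii). ∎

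### *The work estimates*

**Proof of Theorem 3.2.** The upper bound follows from (A.4), Theorem 2.3 and $\|g(x_0)\|^2\le2L\Delta$.

For the lower bound put

$$\mu=\frac L{8(1+2C_0\sum_{k<N}\Theta_k)},\qquad B=\mathrm{diag}(\mu,L/2,\dots,L/2),\qquad f_0(x)=\tfrac12x^TBx.$$

Write $y$ for the first coordinate, and start on the first axis at $y_0=\sqrt{2\Delta/\mu}$. We first generate a run using the values and gradients of $f_0$, with substitute Hessians $H_k$.

At $x_k$, let $g_k=Bx_k$ and choose a unit vector $t_k$ orthogonal to $g_k$ and to the first axis. Rotate the example of Theorem 2.3 to obtain a matrix $H_k$ whose returned direction is a positive multiple of

$$d=-\cos\theta_k\,g_k/\|g_k\|+\sin\theta_k\,t_k,\qquad\cot^2\theta_k\le2C_0\Theta_k.$$

Since $Bt_k=(L/2)t_k$, we have $d^TBd\ge(L/2)\sin^2\theta_k$. Any step that decreases $f_0$ therefore has length at most $4\|g_k\|\cos\theta_k/(L\sin^2\theta_k)$. It follows that

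$$y_{k+1}\ge\big(1-4\mu\cot^2\theta_k/L\big)y_k.$$

By the choice of $\mu$, we have $y_k\ge y_0/2$, and so $\|g_k\|^2\ge\mu\Delta/2$, for all $k\le N$.

We now make the $H_k$ true Hessians. Put

$$f(x)=f_0(x)+\tfrac12\sum_{k<N}\psi(x-x_k)\,(x-x_k)^T(H_k-B)(x-x_k),$$

where $\psi$ is a smooth cutoff with values in $[0,1]$ that equals one near zero. The iterates are distinct and only finitely many points were evaluated. We may thus take the supports disjoint, with each avoiding the origin and all evaluated points other than its centre.

By making $\psi$ a slowly varying function of $\ln\|z\|$, we can also make $\|z\|\|\nabla\psi(z)\|+\|z\|^2\|\nabla^2\psi(z)\|$ uniformly as small as we wish. On each support the Hessian of $f$ is then arbitrarily close to $(1-\psi)B+\psi H_k$. Both matrices are positive definite with norm at most $L/2$. Hence $f$ is strongly convex, $\|H\|\le L$, $\min f=0$ and $f(x_0)=\Delta$.

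All values and gradients seen by the line search are unchanged, and $H(x_k)=H_k$. The run is therefore a run of TNCG on $f$. ∎

**Proof of Corollary 3.3.** We always have $\Theta\ge\kappa^{-2}$, so (A.4) and (2.7) give the upper bound.

For the lower bound take $n\ge2+\kappa\ln(1/\eta)$, so that $\Theta=\kappa^{-2}$. The preceding construction keeps $\|g\|>\tau$ for at least a constant times $\kappa^2L\Delta/\tau^2$ major iterations.

Each of them uses the example of Theorem 2.3 with $w=\kappa/25<1/\eta$ and $J=\lfloor\kappa/25\rfloor$. All directions pass, and $w_j\le we^{(j-1)/J}<\eta^{-2}$ whenever $1\le j\le1+J\ln(1/\eta)$. Each minor iteration therefore uses at least $J\ln(1/\eta)$ products. ∎

## References

[1] C. Cartis, N.I.M. Gould and Ph.L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems", *SIAM Journal on Optimization* 20 (2010) 2833–2852.

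[2] J. Cheeger, "A lower bound for the smallest eigenvalue of the Laplacian", in: R.C. Gunning, ed., *Problems in analysis* (Princeton University Press, Princeton, 1970) pp. 195–199.

[3] F.E. Curtis, D.P. Robinson, C.W. Royer and S.J. Wright, "Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization", *SIAM Journal on Optimization* 31 (2021) 518–544.

[4] R.S. Dembo, S.C. Eisenstat and T. Steihaug, "Inexact Newton methods", *SIAM Journal on Numerical Analysis* 19 (1982) 400–408.

[5] R.S. Dembo and T. Steihaug, "Truncated-Newton algorithms for large-scale unconstrained optimization", *Mathematical Programming* 26 (1983) 190–212.

[6] J. Dodziuk, "Difference equations, isoperimetric inequality and transience of certain random walks", *Transactions of the American Mathematical Society* 284 (1984) 787–794.

[7] M.R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems", *Journal of Research of the National Bureau of Standards* 49 (1952) 409–436.

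[8] F. Jarre and Ph.L. Toint, "Simple examples for the failure of Newton's method with line search for strictly convex minimization", *Mathematical Programming* 158 (2016) 23–34.

[9] W.F. Mascarenhas, "Newton's iterates can converge to non-stationary points", *Mathematical Programming* 112 (2008) 327–334.

[10] J. Nocedal and S.J. Wright, *Numerical optimization*, 2nd ed. (Springer, New York, 2006).

[11] C.W. Royer, M. O'Neill and S.J. Wright, "A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization", *Mathematical Programming* 180 (2020) 451–488.
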